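\documentclass[12pt]{article}
\usepackage{amsmath,mathtools,amsfonts,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks[1]

\begin{document}

\title{Generalized Gearhart-Koshy acceleration attains the square-root rate
on overdetermined Gaussian systems}
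\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Gearhart-Koshy acceleration follows every cycle of the Kaczmarz
method by an exact minimization of the error over an affine space spanned by
previous iterates.
Since a cycle is not symmetric, the error bound of the conjugate gradient method
does not apply to it.

We prove that the square-root rate holds nevertheless when all iterates are kept
and the $m\ge(1+\eta)n$ rows of the matrix are independent centered Gaussian
vectors with an arbitrary positive definite covariance $\Sigma$, provided that no
row is much shorter than average.
Let $\kappa=\max\{1,\tr\Sigma/(m\lambda_{\min}(\Sigma))\}$.
With high probability, the plain method needs $\Theta(\kappa)$ cycles to halve
every initial error, while the accelerated method reduces the error by a factor
$\eps$ in $O(\sqrt\kappa\,(\log\eps^{-1}+\log\log4\kappa))$ cycles.
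The rows are processed in one fixed order, and the constants depend neither on the
dimensions nor on the distribution of the eigenvalues of $\Sigma$.

The exponent $1/2$ is optimal for this class, and the corresponding bound fails
for general matrices.
\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kaczmarz} solves a consistent linear system by projecting
onto the hyperplanes of its equations in cyclic order.
It has been a standard tool in tomography since \cite{Gordon}.
When the rows are drawn at random, its speed is governed by the scaled condition
number $\kappa_F=\|A\|_F/\sigma_{\min}(A)$, see \cite{Strohmer}, and
$O(1+\kappa_F^2/m)$ epochs of $m$ projections halve the error.
A fixed order can be far slower, see \cite{SunYe} for the equivalent coordinate
descent method and \cite{Yu} for recent worst-case bounds.
The randomized momentum methods in \cite{LeeSidford} and \cite{LiuWright} reduce the
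number of epochs to its square root, but their parameters require an estimate of
$\sigma_{\min}(A)$.

\medskip

The line-search of Gearhart and Koshy \cite{Gearhart} and Tam \cite{Tam} has no
parameters.
Rieger \cite{Rieger} extended it to an exact search over the affine hull of previous
iterates and observed large gains when the rows are shuffled once and then kept in
that order.
Hegland and Rieger \cite{Hegland} identified the variant with full memory as a Krylov
method for the matrix $C=I-T$, where $T$ is the linear part of a cycle.
They obtained the conjugate gradient bound when $C$ is symmetric, as it is for the
forward-backward cycle of \cite{Bjorck}, and they noted that no relation between
the condition numbers of $C$ and $A$ seemed to be known.
Wang, Sun, Han and Xie \cite{Wang} proved linear convergence with factors that depend
on the iterates and are at least as good as that of the plain method.

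These results leave open how much the affine search gains for an ordinary cycle.
The same question has been raised for Anderson acceleration of cyclic coordinate
descent in \cite{Bertrand}.
Estimates that enclose the numerical range in a sector of positive opening, as in
\cite{Beckermann}, do not reach the square root.
For random data, the paper \cite{DeSa} computes asymptotic error curves of the plain
method on square isotropic Gaussian systems, and \cite{Chen} discusses GMRES for
shifted Ginibre matrices.

\medskip

In this paper, we answer the question for overdetermined systems with independent
rows of distribution $\mc N(0,\Sigma)$.
Any fixed amount of oversampling is sufficient, and the covariance matrix is
restricted only by the requirement that no row be much shorter than average.
With high probability, the number $\kappa$ from the abstract has the order
$1+\kappa_F^2/m$, and Theorem \ref{thm:plain} shows that it is also the order of
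$\cond(C)$ and of the number of plain cycles needed to halve the error.
Our main result, Theorem \ref{thm:main}, states that with high probability, the
affine search with full memory satisfies
\[\|x_k-x^*\|\le c\log^2(2\kappa)\exp\Big(-\frac{k}{c\sqrt\kappa}\Big)\|x_0-x^*\|\]
for all consistent right-hand sides and initial guesses.
On these systems, the method from \cite{Rieger} therefore has the rate of the
accelerated randomized Kaczmarz method without tuning, resampling or backward cycles.

The main difficulty is that for $m$ comparable to $n$, the matrix $C$ cannot be
treated as a small perturbation of a symmetric matrix.
We show instead that its departure from symmetry has a bounded total over all scales.
At distance $\lambda$ from the origin, the resolvent of $C$ can be large only in discs
centered on the real axis, whose relative area is controlled by the fraction of
eigenvalues of $m\Sigma/\tr\Sigma$ near $\lambda$.
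These fractions have a bounded sum, and a conformal mapping argument shows that
such discs cost only a constant factor in the rate.

\medskip

The final section shows that the exponent $1/2$ is optimal and that some assumption
beyond the singular values is necessary.
Our results concern exact arithmetic.
They do not cover sparse tomography matrices or the sliding window from
\cite{Rieger}, and we make no attempt to optimize the constants.

\section{Preliminaries}

Let $A=(a_1,\ldots,a_m)^T\in\R^{m\times n}$ have nonzero rows and full column rank,
and let $b=Ax^*$.
We write
\[Q_i:=I-\frac{a_ia_i^T}{\|a_i\|^2},\quad T_i:=Q_i\cdots Q_1,\quad T_0:=I,\quad
T:=T_m,\quad C:=I-T,\]
and we define $R\in\R^{m\times n}$ by $(Rx)_i:=a_i^TT_{i-1}x/\|a_i\|$.
A Kaczmarz cycle started at $x$ computes the point $P(x)=x^*+T(x-x^*)$ and the
residual $r(x)=R(x-x^*)$ from \cite{Rieger}.
Algorithm \ref{alg} uses them to find the point $x_{k+1}$ of
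$\aff(x_0,\ldots,x_k,P(x_k))$ that is closest to $x^*$.
If it terminates, we continue the sequence by $x^*$.

\medskip

\begin{algorithm}[H]
\caption{Affine search with full memory, proposed in \cite{Rieger},
in the Gram-Schmidt form of \cite{Hegland}}\label{alg}
\KwIn{$A\in\R^{m\times n}$, $b\in\R^m$, $x_0\in\R^n$}
\For{$k=0$ \KwTo $\infty$}{
  run one cycle to obtain $d\gets P(x_k)-x_k$ and $\rho\gets\|r(x_k)\|^2$\;
  \lIf{$d=0$}{\Return $x_k$}
  $q_k\gets d-\sum_{j<k}\|q_j\|^{-2}(q_j^Td)\,q_j$\;
  $x_{k+1}\gets x_k+\frac12(\rho+\|d\|^2)\|q_k\|^{-2}q_k$\;
}
\end{algorithm}

\medskip

Let $\tril$ denote the lower triangular part of a matrix including its diagonal, let
$M:=\tril(AA^T)$ and $D:=\diag(\|a_i\|^2)$, and let $\Pi_k$ be the set of real
polynomials $p$ of degree at most $k$ with $p(0)=1$.
The following facts are known.

\begin{lemma}\label{lem:basic}
For all $x\in\R^n$ and $k\in\N$, we have
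\begin{align}
&\|Rx\|^2+\|Tx\|^2=\|x\|^2,\qquad\|Rx\|^2+\|Cx\|^2=2x^TCx,\label{energy}\\
&R=D^{1/2}M^{-1}A,\qquad C=A^TM^{-1}A,\qquad M+M^T=D+AA^T,\label{dual}\\
&\|x_k-x^*\|=\min_{p\in\Pi_k}\|p(C)(x_0-x^*)\|.\label{krylov}
\end{align}
\end{lemma}

\begin{proof}
Statement \eqref{energy} is Lemma 1 in \cite{Rieger}, and \eqref{krylov} is
Theorem 11 in \cite{Hegland}.
The vector $v:=D^{-1/2}Rx$ satisfies
\begin{equation}\label{path}
T_ix=x-\sum_{j\le i}v_ja_j.
\end{equation}
Since $a_i^TT_ix=0$ for all $i$, we have $Mv=Ax$, which gives \eqref{dual}.
\end{proof}

We fix $\eta,\beta\in(0,1]$.
From now on, we assume that $m\ge(1+\eta)n$ and that the rows $a_i$ are independent
with distribution $\mc N(0,\Sigma)$, where $\Sigma$ is positive definite.
We define
\[\kappa:=\max\Big\{1,\frac{\tr\Sigma}{m\lambda_{\min}(\Sigma)}\Big\},\qquad
L:=\log(2\kappa),\]
and we consider realizations that satisfy
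\begin{equation}\label{rows}
\|a_i\|^2\ge\beta\tr\Sigma,\quad i=1,\ldots,m.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on
$\eta$ and $\beta$.

The method is invariant under scaling and orthogonal changes of variables.
In the proofs, we may therefore assume that
\[\tr\Sigma=1,\qquad m\Sigma=H=\diag(h_1,\ldots,h_n),\qquad A=XH^{1/2},\]
where $X$ has independent $\mc N(0,1/m)$ entries.
We put
\[w_j:=\min\{h_j,1\},\quad W:=\diag(w_j),\quad\|x\|_W:=\|W^{1/2}x\|,\quad
\Gamma:=W^{-1/2}CW^{-1/2},\]
so that $\kappa=\|W^{-1}\|$.
By Theorem II.13 in \cite{Davidson}, each of the inequalities
$\|X\|\le1+\sqrt{n/m}+t$ and $\sigma_{\min}(X)\ge1-\sqrt{n/m}-t$ fails with
probability at most $e^{-mt^2/2}$.
In particular, we have
\begin{equation}\label{normX}
\|X\|\le3\quad\text{and hence}\quad\|A\|_F^2\le9m
\end{equation}
with probability at least $1-e^{-m/2}$.

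\begin{remark}\label{rem:model}
a) The same inequalities show that with high probability, we have
$\|A\|_F^2\asymp m$ and $\sigma_{\min}(A)^2\asymp\min_jh_j$, and thus
$\kappa\asymp1+\kappa_F^2/m$.

\medskip

b) Condition \eqref{rows} holds with probability at least $1-1/m$ whenever
\[\sum_{j=1}^n\min\Big\{\lambda_j(\Sigma),\frac{\beta\tr\Sigma}{16\log m}\Big\}
\ge2\beta\tr\Sigma.\]
Indeed, let $s_j$ be the terms of this sum and $s$ its value.
Then $\|a_i\|^2\ge\sum_js_jg_j^2$ with independent standard normal $g_j$, and
$\sum_js_j^2\le s^2/(32\log m)$.
By Lemma 1 in \cite{Laurent}, the event
$\sum_js_jg_j^2\le s-2(t\sum_js_j^2)^{1/2}$ has probability at most $e^{-t}$, and we
take $t=2\log m$.
Thus $\beta=\frac12$ is admissible when $\|\Sigma\|\le\tr\Sigma/(32\log m)$.
Smaller values of $\beta$ allow a few eigenvalues to carry most of the trace, so that
the rows are strongly coherent.
\end{remark}

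\section{The plain Kaczmarz method}

In this section, we show that $C$ behaves like $W$ as a bilinear form.
The upper bounds are deterministic.

\begin{lemma}\label{lem:upper}
If \eqref{rows} and \eqref{normX} hold, then $\|M^{-1}\|\le2/\beta$, and the matrices
$RW^{-1/2}$, $M^{-1}AW^{-1/2}$, $M^{-T}AW^{-1/2}$ and $\Gamma$ have norms $\lesssim1$.
\end{lemma}

\begin{proof}
By \eqref{dual}, we have $2v^TMv\ge v^TDv\ge\beta\|v\|^2$ for all $v$, which gives
the first bound.
With $v=M^{-1}Ax$, it also gives
\[\|Rx\|^2\le2v^TAx\le2\beta^{-1/2}\|Rx\|\|Ax\|.\]
We split $x=x'+x''$, where $x'$ contains the coordinates with $h_j\le1$.
Then $\|Ax'\|\le3\|x\|_W$ and $\|Rx''\|\le\|x''\|\le\|x\|_W$.
Hence $\|Rx\|\lesssim\|x\|_W$ and $\|M^{-1}Ax\|\lesssim\|x\|_W$.
Reversing the order of the rows yields $\|M^{-T}Ax\|\lesssim\|x\|_W$.
The bound for $\Gamma$ follows from $\|C\|\le2$ and
\[y^TCx=(Ay')^TM^{-1}Ax+(M^{-T}Ay'')^TAx'+(y'')^TCx''.\qedhere\]
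\end{proof}

For the lower bound, we observe that a small residual keeps the error large in the
norm $\|\cdot\|_W$ throughout the cycle.
This allows us to use the standard combination of a small ball estimate with a net.

\begin{lemma}\label{lem:lower}
Outside an event of probability at most $e^{-m}$, conditions \eqref{rows} and
\eqref{normX} imply $\|Rx\|\gtrsim\|x\|_W$ for all $x\in\R^n$.
\end{lemma}

\begin{proof}
Fix $x$ with $\|x\|_W=1$ and $\eps\in(0,1)$, and consider the event that
\eqref{rows}, \eqref{normX} and $\|Rx\|\le\eps$ hold.
By \eqref{path}, the vector $u:=T_ix-x$ satisfies
$\|H^{-1/2}u\|\le\delta:=3\eps\beta^{-1/2}$.
The diagonal matrix $I-W$ has entries in $[0,1]$ and vanishes where $h_j>1$, so
\[|x^T(I-W)u|\le\delta,\qquad u^T(I-W)u\le\delta^2.\]
By \eqref{energy}, we have $\|T_ix\|^2\ge\|Tx\|^2\ge\|x\|^2-\eps^2$.
For small $\eps$, we obtain
\[\|T_ix\|_W^2=\|T_ix\|^2-(x+u)^T(I-W)(x+u)\ge1-\eps^2-2\delta-\delta^2\ge\tfrac14,\]
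and hence $\|\Sigma^{1/2}T_ix\|\ge1/(2\sqrt m)$ for all $i$.

Define $\xi_i:=a_i^TT_{i-1}x/\|\Sigma^{1/2}T_{i-1}x\|$ on the whole probability
space, with $x$ in lieu of $T_{i-1}x$ if the latter vanishes.
Conditionally on $a_1,\ldots,a_{i-1}$, this variable is standard normal, so $\xi$ is a
standard normal vector.
On the above event, we have
\[\sum_i|\xi_i|\le2\sqrt m\sum_i\|a_i\||(Rx)_i|\le2\sqrt m\,\|A\|_F\,\eps\le6m\eps.\]
Its probability is therefore at most $(2\pi)^{-m/2}(12m\eps)^m/m!\le(14\eps)^m$.

Let $c\ge1$ be the bound for $\|RW^{-1/2}\|$ from Lemma \ref{lem:upper}.
The unit sphere of $\|\cdot\|_W$ has an $\eps/(2c)$-net with at most $(5c/\eps)^n$
points, and
\[(5c/\eps)^n(14\eps)^m\le(70c\,\eps^{\eta/(1+\eta)})^m\le e^{-m}\]
for a suitable $\eps=\eps(\eta,\beta)$.
If $\|Rx\|>\eps$ on the net, then $\|Rx\|\ge\eps/2$ on the sphere.
\end{proof}

We call $A$ \emph{regular} if it satisfies \eqref{rows}, \eqref{normX} and the
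conclusion of Lemma \ref{lem:lower}.
By \eqref{energy}, there exists $\Lambda=\Lambda(\eta,\beta)\ge1$ such that every
regular matrix satisfies
\begin{equation}\label{sector}
\|\Gamma\|\le\Lambda,\qquad\re u^*\Gamma u\ge\Lambda^{-1}\|u\|^2
\quad\forall\,u\in\C^n.
\end{equation}

\begin{theorem}\label{thm:plain}
There exists $c=c(\eta,\beta)$ such that outside an event of probability at most
$2e^{-m/2}$, condition \eqref{rows} implies
\[\|T\|^2\le1-\frac1{c\kappa},\qquad\frac\kappa c\le\cond(C)\le c\kappa,\qquad
\|T^k\|>\frac12\quad\text{for all }k<\frac\kappa c.\]
\end{theorem}

\begin{proof}
Let $A$ be regular.
The first bound follows from \eqref{energy} and Lemma \ref{lem:lower}.
Since $Ta_1=0$, we have $1\le\|C\|\le2$, and \eqref{sector} yields
$\|C^{-1}\|\le\Lambda\kappa$.
For an index $j$ with $w_j=1/\kappa$, it also yields
\[e_j^TC^{-1}e_j=\kappa\,e_j^T\Gamma^{-1}e_j
\ge\kappa\Lambda^{-1}\|\Gamma^{-1}e_j\|^2\ge\kappa\Lambda^{-3}.\]
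Finally, if $\|T^k\|\le\frac12$, then $\|C^{-1}\|\le\sum_{i\ge0}\|T^i\|\le2k$.
\end{proof}

\section{Polynomials from resolvent bounds}

The next result holds for every invertible real matrix $C$.
It shows that bulges of bounded total relative area along the positive real axis are
compatible with the rate of the conjugate gradient method.
The map $w$ in its proof is of a type familiar from free multiplicative convolution
\cite{Bercovici}, and the polynomials are a variant of the classical Faber polynomials.

\begin{proposition}\label{prop:poly}
Let $0<\delta\le1$, let finitely many numbers $t_i\in[\delta,4]$ and $\mu_i>0$ be
given, and put $\mu:=\sum_i\mu_i$.
Assume that $z-C$ is invertible with $\|z(z-C)^{-1}\|\le N$ for all $z\in\C$ outside
the set
\[\mc E:=\bigcup_i\{z\in\C:\re z\ge0,\ |z-t_i|^2\le\mu_it_i|z|\}.\]
Then for every $k\in\N$, there exists $p\in\Pi_k$ with
\[\|p(C)\|\le N\log(2/\gamma)\,e^{-\gamma k},\qquad
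\gamma:=\frac{e^{-3\mu-1}}{2+8\mu}\sqrt\delta.\]
\end{proposition}

\begin{proof}
For $z=|z|e^{i\theta}$ with $|\theta|\le\pi$, we define
\[\psi(z):=\sum_i\frac{2\mu_iz}{t_i-z},\qquad
\phi(z):=\sum_i\frac{2\mu_it_i|z|}{|t_i-z|^2},\qquad w(z):=ze^{-\psi(z)},\]
where $\phi(t_i)=\infty$.
Note that $\im\psi(z)=\phi(z)\sin\theta$.
With $r_1:=\delta/(2+8\mu)$, $r_2:=4(2+8\mu)$ and $\frac{\sin0}0:=1$, let
\[\Omega:=[r_1,r_2]\cup\Big\{z\neq0:\phi(z)\frac{\sin\theta}\theta\ge1\Big\}.\]
We have $\phi(z)\le8\mu|z|/\delta<1$ for $|z|<r_1$ and $\phi(z)\le32\mu/|z|<1$ for
$|z|>r_2$.
Hence $\Omega$ is a compact subset of the annulus $r_1\le|z|\le r_2$.
It contains the points $t_i$ in its interior, and it contains $\mc E$, because
$\phi\ge2$ on $\mc E$.

For fixed $|z|$, the product $\phi(z)\frac{\sin\theta}\theta$ decreases in $|\theta|$
and vanishes at $|\theta|=\pi$.
Thus $\Omega$ meets every circle $|z|=r$ with $r_1\le r\le r_2$ in an arc that
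contains $r$, but not $-r$.
Both $\Omega$ and its complement are therefore connected, and there exists a conformal
map $\Psi$ from $\{|\zeta|>1\}$ onto $\C\setminus\Omega$ with a simple pole at infinity.
Let $\zeta_0:=\Psi^{-1}(0)$.

\medskip

We claim that $|\zeta_0|\ge e^\gamma$.
If $\re z\le0$, then $|\psi(z)|\le2\mu$.
At all other points $z\notin\Omega$, we have $\phi(z)\le\pi/2$, so the inequality
$|z|\le|t_i-z|+\sqrt{t_i|z|}$ and the Cauchy-Schwarz inequality give
\[|\psi(z)|\le2\mu+\sqrt{2\mu\phi(z)}\le3\mu+1.\]
A point of $\partial\Omega$ is either positive or satisfies
$\phi(z)\sin\theta=\theta$, and in both cases, we have $\im\psi(z)=\theta$.
It follows that
\[w(\partial\Omega)\subset[\alpha_1,\alpha_2],\qquad
\alpha_1:=r_1e^{-3\mu-1},\quad\alpha_2:=r_2e^{3\mu+1}.\]
Let $g$ be the Green function of $\C\setminus[\alpha_1,\alpha_2]$ with pole at
infinity, extended by zero to a continuous subharmonic function on $\C$.
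The function $g(w(\Psi(\zeta)))-\log|\zeta|$ is subharmonic and bounded above for
$|\zeta|>1$, and it tends to zero at the unit circle.
By the maximum principle, we obtain
\[\log|\zeta_0|\ge g(0)
=\log\frac{\sqrt{\alpha_2}+\sqrt{\alpha_1}}{\sqrt{\alpha_2}-\sqrt{\alpha_1}}
\ge2\sqrt{\alpha_1/\alpha_2}=\gamma.\]

\medskip

For large $\varrho$, define $p(z):=\sum_{j\ge0}p_jz^j$ by
\[p_j:=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\Big(\frac\zeta{\zeta_0}\Big)^k
\Psi(\zeta)^{-j}\frac{d\zeta}{\zeta-\zeta_0}.\]
We have $p_0=1$, and letting $\varrho\to\infty$ shows that $p_j=0$ for $j>k$.
The Neumann series yields
\[p(C)=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\Big(\frac\zeta{\zeta_0}\Big)^k
\Psi(\zeta)(\Psi(\zeta)-C)^{-1}\frac{d\zeta}{\zeta-\zeta_0}.\]
Since $\Psi(\zeta_0)=0$, the integrand is holomorphic for all $|\zeta|>1$, and we may
let $\varrho\to1$.
A point of the unit circle at angle $\theta\in[0,\pi]$ from $\zeta_0$ has distance at
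least $\max\{\gamma,2\theta/\pi\}$ from $\zeta_0$, so
\[\|p(C)\|\le\frac{Ne^{-\gamma k}}\pi\int_0^\pi\frac{d\theta}{\max\{\gamma,2\theta/\pi\}}
\le N\log(2/\gamma)\,e^{-\gamma k}.\]
As $C$ is real, the bound persists when we replace the $p_j$ by their real parts.
\end{proof}

\section{The resolvent on a single scale}

We now locate the points of an annulus
$\mc A_\lambda:=\{z\in\C:\lambda\le|z|\le2\lambda\}$ at which the resolvent of $C$ can
be large.
A \emph{real disc} is a closed disc in $\C$ with real center, and $A_J$ denotes the
matrix of the columns of $A$ with indices in $J$.

We need three lemmas.
The first is a covering result of Cartan type for a region that is known from
free convolution with a semicircle law \cite{Biane}.

\begin{lemma}\label{lem:cover}
Let $\mu$ be a finitely supported positive measure on $\R$.
Then the set $U:=\{\omega\in\C:\int|\omega-t|^{-2}d\mu(t)>1\}$ can be covered by finitely
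many real discs with radii $r_i$ such that $\sum_ir_i^2\lesssim\mu(\R)$.
\end{lemma}

\begin{proof}
On the compact set $S:=\{x\in\R:\int(x-t)^{-2}d\mu(t)\ge1\}$, the equation
$\int((x-t)^2+y^2)^{-1}d\mu(t)=\frac12$ defines a continuous function $y=y(x)>0$.
Every $\omega\in U$ satisfies $\re\omega\in S$ and $|\im\omega|<y(\re\omega)$.
With $I_p(x):=[x-2^py,x+2^py]$, we have
\[\tfrac12\le y^{-2}\sum_{p\ge0}4^{1-p}\mu(I_p(x)).\]
Hence every $x\in S$ belongs to one of the sets
\[S_p:=\{x\in S:\mu(I_p(x))\ge2^{3p/2}y(x)^2/32\},\quad p\ge0,\]
and only finitely many of them are nonempty.

Fix $p$.
By Vitali's covering lemma, there are points $x_i\in S_p$ with disjoint intervals
$I_p(x_i)$ such that for every $x\in S_p$, the interval $I_p(x)$ meets some $I_p(x_i)$
with $y(x)\le2y_i$, where $y_i:=y(x_i)$.
There are finitely many $x_i$, because each $I_p(x_i)$ contains an atom of $\mu$.
The points $\omega\in U$ with $\re\omega\in S_p$ lie in the rectangles
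\[|\re\omega-x_i|\le3\cdot2^py_i,\qquad|\im\omega|\le2y_i,\]
each of which is covered by $3\cdot2^p$ real discs of radius $3y_i$.
The squares of these radii add up to
$27\cdot2^p\sum_iy_i^2\le864\cdot2^{-p/2}\mu(\R)$, and we sum over $p$.
\end{proof}

The second lemma shows that columns of small variance have little influence on $M$.

\begin{lemma}\label{lem:tril}
Let $J\subset\{1,\ldots,n\}$, and let $h_j\le h$ for $j\in J$.
Then we have $\|\tril(A_JA_J^T)\|\lesssim h$ with probability at least $1-e^{-m}$.
\end{lemma}

\begin{proof}
For unit vectors $u,v\in\R^m$, we have
\[u^T\tril(A_JA_J^T)v=\sum_{j\in J}\frac{h_j}m\,g_j^T\tril(uv^T)g_j\]
with independent standard normal vectors $g_j$.
The matrix of this quadratic form has spectral norm at most $h/m$, Frobenius norm at
most $h/\sqrt m$ and a trace of modulus at most $h$.
By the Hanson-Wright inequality \cite{Rudelson}, the modulus of the form exceeds
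$(1+t)h$, $t\ge1$, with probability at most $2e^{-cmt}$, where $c>0$ is absolute.
We choose a large constant $t$ and take a union bound over the at most $9^{2m}$ pairs
from a $\frac14$-net of the unit sphere.
\end{proof}

The third lemma rests on Theorem 2.1 of Bandeira, Boedihardjo and van Handel
\cite{Bandeira}, which we use in the following form.
Let $E_0$ and $E_\alpha$ be Hermitian $d\times d$ matrices, let $g_\alpha$ be
independent standard normal variables, and let $s_\alpha$ be a free semicircular
family.
Then with probability at least $1-e^{-t^2}$, every eigenvalue of
$E_0+\sum_\alpha g_\alpha E_\alpha$ lies within distance
\begin{equation}\label{bbvh}
c\big((\sigma v)^{1/2}(\log d)^{3/4}+vt\big)
\end{equation}
of the spectrum of $E_0\otimes1+\sum_\alpha E_\alpha\otimes s_\alpha$.
Here $c$ is absolute, $\sigma^2=\|\sum_\alpha E_\alpha^2\|$, and $v^2$ is the norm of
the covariance matrix of the entries.
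We invert the free operator by a factorization in the spirit of Lehner \cite{Lehner}.

\begin{lemma}\label{lem:free}
Let $1\le q\le m$, and let $\Xi\in\R^{m\times q}$ have independent $\mc N(0,1/m)$
entries.
Let $G_1\in\C^{m\times m}$ and $G_2\in\C^{q\times q}$ be deterministic and invertible,
and assume that the numbers $\gamma_i:=\|G_i\|_F^2/m$ satisfy
$\gamma_1\gamma_2\le\frac14$.
Then with probability at least $1-e^{-\sqrt m}$, the matrix
\[S:=\begin{pmatrix}G_1^{-1}+\frac{\tr G_2}mI&\Xi\\
\Xi^T&G_2^{-1}+\frac{\tr G_1}mI\end{pmatrix}\]
satisfies, with an absolute constant $c$,
\[\sigma_{\min}(S)\ge\frac1{8(1+\gamma_1+\gamma_2)\max_i\|G_i\|}
-\frac{c\log(2m)}{m^{1/4}}.\]
\end{lemma}

\begin{proof}
We write $S=S_0+\sum_\alpha g_\alpha E_\alpha$ with $\alpha=(i,j)$ and
$E_\alpha=m^{-1/2}(e_ie_{m+j}^T+e_{m+j}e_i^T)$.
On block diagonal matrices, the map $\mc S(Z):=\sum_\alpha E_\alpha ZE_\alpha$ acts by
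\[\mc S(\diag(Z_1,Z_2))=\diag\Big(\frac{\tr Z_2}mI,\frac{\tr Z_1}mI\Big).\]
Hence $G:=\diag(G_1,G_2)$ satisfies $S_0=G^{-1}+\mc S(G)$.

A free semicircular family is given by $s_\alpha=l_\alpha+l_\alpha^*$, where the
$l_\alpha$ are the creation operators on the full Fock space and
$l_\alpha^*l_{\alpha'}=\delta_{\alpha\alpha'}$.
We put $V:=\sum_\alpha E_\alpha\otimes l_\alpha$ and identify a matrix $Z$ with
$Z\otimes1$.
Then $V^*ZV=\mc S(Z)$, and thus
\[S_{\rm free}:=S_0+V+V^*=(1+V^*G)G^{-1}(1+GV).\]
Moreover, we have
\[\|GV\|^2=\|\mc S(G^*G)\|=\max_i\gamma_i,\qquad
\|(GV)^2\|^2=\|\mc S(G^*\mc S(G^*G)G)\|=\gamma_1\gamma_2.\]
Therefore $(1+GV)^{-1}=(1-GV)(1-(GV)^2)^{-1}$ exists and has norm at most
$2(1+\max_i\sqrt{\gamma_i})$.
The same bound holds for the inverse of $1+V^*G=(1+G^*V)^*$, so
\[\|S_{\rm free}^{-1}\|\le8(1+\gamma_1+\gamma_2)\|G\|.\]
Now we apply \eqref{bbvh} with $t=m^{1/4}$ to the Hermitian matrix
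$\begin{psmallmatrix}0&S\\S^*&0\end{psmallmatrix}$, for which $d\le4m$, $\sigma=1$ and
$v=2/\sqrt m$.
\end{proof}

The following proposition is the core of the paper.
Its proof eliminates all columns whose variance is far from the scale $\lambda$ and
then exploits the independence of the remaining ones.

\begin{proposition}\label{prop:scale}
There exists $B=B(\eta,\beta)\ge16$ with the following property.
Let $\kappa\le m^2$ and $1/(4\Lambda\kappa)\le\lambda\le2$, and put
\[J:=\{j:\lambda/B\le h_j\le B\lambda\},\qquad f_\lambda:=|J|/m.\]
Outside an event of probability $\lesssim m^8e^{-\sqrt m}$, every regular $A$ admits
finitely many real discs with radii $r_i\lambda$ such that
\[\sum_ir_i^2\lesssim f_\lambda+\lambda+1/L,\]
and such that $z-C$ is invertible with $\|z(z-C)^{-1}\|\lesssim L$ for all
$z\in\mc A_\lambda$ outside these discs.
\end{proposition}

\begin{proof}
We choose constants $c_1$, $B$, $\eps$, $c_2$ and $\eps_0$ in this order, and each
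depends only on $\eta$, $\beta$ and its predecessors.
If $f_\lambda+\lambda+1/L>\eps_0$, then the single disc $|z|\le2\lambda$ suffices.
Hence we may assume that $\lambda$ and $1/L$ are as small as we wish.
In particular, we have $B\lambda\le1$, and $m\ge\sqrt\kappa$ is large.
We consider a regular $A$, and by Lemma \ref{lem:tril}, we may assume that
$M_J:=\tril(A_JA_J^T)$ satisfies $\|M_J\|\lesssim B\lambda$.
Let $O$ be the complement of $J$, and let
\[Y(z):=zW^{-1}-\Gamma=W^{-1/2}(z-C)W^{-1/2}.\]

\medskip

\emph{Step 1: Elimination of the outer columns.}
Let $z$ belong to the wide annulus
$\mc W:=\{z:B^{-1/2}\lambda\le|z|\le B^{1/2}\lambda\}$.
The indices in $O$ form two groups, with $|z|/w_j\ge B^{1/2}$ and
$|z|/w_j\le B^{-1/2}$, respectively.
Suppose that a unit vector $u=(u_1,u_2)$, partitioned accordingly, satisfies
$\|Y_{OO}u\|\le1/(2\Lambda)$.
Then \eqref{sector} and the two block rows give
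\[B^{1/2}\|u_1\|\le2\Lambda,\qquad
\Lambda^{-1}\|u_2\|\le(2\Lambda)^{-1}+\Lambda\|u_1\|+B^{-1/2},\]
which is impossible for large $B$.
Thus $\|Y_{OO}^{-1}\|\le2\Lambda$ on $\mc W$.
By the Woodbury formula and Lemma \ref{lem:upper}, the matrix
\begin{align*}
\hat K(z)&:=(M-z^{-1}A_OA_O^T)^{-1}\\
&\phantom{:}=M^{-1}+M^{-1}A_OW_O^{-1/2}Y_{OO}^{-1}W_O^{-1/2}A_O^TM^{-1}
\end{align*}
exists on $\mc W$ and is bounded independently of $B$.
Since $W_J=H_J$, the Schur complement of $Y_{OO}$ in $Y$ is
\begin{equation}\label{schur}
zH_J^{-1}-X_J^T\hat K(z)X_J.
\end{equation}

Next we bound the trace of $\hat K:=\hat K(-\lambda)$ from below.
The symmetric part of $\hat K^{-1}$ is at least $\frac\beta2I$, so
\[\tr\hat K=\tr(\hat K^T\hat K^{-1}\hat K)\ge\tfrac\beta2\|\hat K\|_F^2.\]
As $M$ is triangular, we have $\det M\le(\|A\|_F^2/m)^m\le9^m$.
The singular values $\sigma_1\ge\ldots\ge\sigma_m$ of $M^{-1}$ are at most $2/\beta$,
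and therefore $\prod_{i>n}\sigma_i\ge(\beta/18)^m$.
The rank of $\hat K-M^{-1}$ is at most $n$, and $m-n\ge\eta m/2$.
The Eckart-Young theorem and the inequality of arithmetic and geometric means yield
\[\|\hat K\|_F^2\ge\sum_{i>n}\sigma_i^2\ge\frac{\eta m}2\Big(\frac\beta{18}\Big)^{4/\eta}.\]

Now we remove the dependence on the columns in $J$ by passing to
\[K(z):=(\hat K(z)^{-1}-M_J)^{-1}=\big(\tril(A_OA_O^T)-z^{-1}A_OA_O^T\big)^{-1}.\]
Since $\|M_J\|$ is as small as we wish, there exists $c_1\ge1$, independent of $B$,
such that $K$ exists on $\mc W$ and
\begin{equation}\label{outer}
\sup_{z\in\mc W}\|K(z)\|\le c_1,\qquad
\nu_0:=\frac{\tr K(-\lambda)}m\ge\frac1{c_1},\qquad\|A_O\|^2\le9m.
\end{equation}
These are properties of $A_O$ alone.
In Steps 2 and 3, we fix an arbitrary $A_O$ satisfying \eqref{outer}, while $X_J$
keeps its Gaussian distribution.
If $J$ is empty, we proceed directly to the last paragraph of Step 4 with $\theta=1$.

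\medskip

\emph{Step 2: Construction of the discs.}
For $z\in\mc W$ and $|g|\le1/(2c_1)$, the matrix $(K(z)^{-1}-g)^{-1}$ has norm at most
$2c_1$.
Let $F(z,g)$ be its trace divided by $m$.
The Laurent coefficient of order $p$ of $\zeta\mapsto F(\lambda\zeta,g)$ has modulus at
most $2c_1B^{-|p|/2}$.
Summing the series and using the resolvent identity, we find
\begin{equation}\label{lipF}
|F(z,g)-F(z',g')|\le16c_1B^{-1/2}\frac{|z-z'|}\lambda+4c_1^2|g-g'|,\quad
z,z'\in\mc A_\lambda.
\end{equation}
Consider the set and the function
\[\mc G:=\Big\{\omega\in\C:\frac1m\sum_{j\in J}\frac{\lambda^2}{|\omega-h_j|^2}\le\eps\Big\},
\qquad s(\omega):=\frac1m\sum_{j\in J}\frac{h_j}{\omega-h_j}.\]
On $\mc G$, the Cauchy-Schwarz inequality gives
\[|s(\omega)|\le B\sqrt\eps,\qquad
|s(\omega)-s(\omega')|\le B\eps|\omega-\omega'|/\lambda.\]
We extend $s$ from $\mc G$ to $\C$ such that these bounds and
$s(\bar\omega)=\overline{s(\omega)}$ remain valid.
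This is possible by Kirszbraun's theorem, followed by a projection onto a disc and a
symmetrization.

On the set of all $(z,\nu)$ with $z\in\mc A_\lambda$ and $|\nu-\nu_0|\le\nu_0/2$, let
\[\Phi(z,\nu):=F\big(z,\nu^{-1}s(z/\nu)\big).\]
Recall that $\nu_0=F(-\lambda,0)\in[1/c_1,c_1]$.
If we choose $B$ large and then $\eps$ small, then $\Phi$ is well-defined, and
\eqref{lipF} yields
\[|\Phi(z,\nu)-\nu_0|\le\frac{\nu_0}2,\qquad
|\Phi(z,\nu)-\Phi(z',\nu')|\le\frac1{16c_1}\Big(\frac{|z-z'|}\lambda+|\nu-\nu'|\Big).\]
By the contraction principle, the equation $\nu=\Phi(z,\nu)$ has a unique solution
$\nu(z)$, which satisfies $\nu(\bar z)=\overline{\nu(z)}$ and
$|\nu(z)-\nu(z')|\le\nu_0|z-z'|/(8\lambda)$.
Let $\omega(z):=z/\nu(z)$.
Since $|\omega|\le4\lambda/\nu_0$, we have
\[|z-z'|=|\nu(z)\omega(z)-\nu(z')\omega(z')|
\le\tfrac32\nu_0|\omega(z)-\omega(z')|+\tfrac12|z-z'|,\]
and hence
\begin{equation}\label{expand}
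|z-z'|\le3c_1|\omega(z)-\omega(z')|,\qquad|\im z|\le3c_1|\im\omega(z)|.
\end{equation}

By Lemma \ref{lem:cover}, the set $\C\setminus\mc G$ is covered by real discs whose
squared radii have a sum $\lesssim\lambda^2f_\lambda/\eps$.
The preimage under $\omega$ of a real disc of radius $r$ is symmetric about the real
axis and has diameter at most $6c_1r$, so it lies in a real disc of radius $6c_1r$.
We put $\theta:=c_2\lambda+1/L\le1$ and cover the points of $\mc A_\lambda$ with
$|\im z|<\theta\lambda$ by $\lesssim1/\theta$ further real discs of radius
$2\theta\lambda$.
Altogether, we obtain discs with the required bound on their radii, and the points of
$\mc A_\lambda$ outside them belong to
\[\mc Z:=\{z\in\mc A_\lambda:\omega(z)\in\mc G,\ |\im z|\ge\theta\lambda\}.\]

\medskip

\emph{Step 3: The columns in $J$.}
Let $z\in\mc Z$, $\nu=\nu(z)$, $\omega=\omega(z)$ and $g=s(\omega)/\nu$, and define
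\[G_1:=(K(z)^{-1}-g)^{-1},\qquad
G_2:=(zH_J^{-1}-\nu)^{-1}=\diag\Big(\frac{h_j}{\nu(\omega-h_j)}\Big)_{j\in J}.\]
By construction, we have $\tr G_1=m\nu$ and $\tr G_2=mg$.
The matrix in Lemma \ref{lem:free} with $\Xi=X_J$ is therefore
\[S(z)=\begin{pmatrix}K(z)^{-1}&X_J\\X_J^T&zH_J^{-1}\end{pmatrix}.\]
We have $\gamma_1\le4c_1^2$, and $\omega\in\mc G$ implies $\gamma_2\le4c_1^2B^2\eps$,
so $\gamma_1\gamma_2\le\frac14$ for small $\eps$.
Moreover, $\|G_1\|\le2c_1$, and $\|G_2\|\le6c_1^2B/\theta$ by \eqref{expand}.

The set $\mc Z$ depends only on $A_O$, and it contains a $\lambda m^{-4}$-net of
itself with $\lesssim m^8$ points.
We apply Lemma \ref{lem:free} at these points.
Since $1/\lambda\lesssim m^2$ and
\[\|S(z)-S(z')\|\le(9m/\lambda+B)|z-z'|/\lambda,\]
the passage from the net to $\mc Z$ causes an error $\lesssim1/m$.
As $\theta\ge1/\log(2m^2)$ and $m$ is large, we conclude that outside an event of
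conditional probability $\lesssim m^8e^{-\sqrt m}$, we have
\begin{equation}\label{smin}
\sigma_{\min}(S(z))\gtrsim\theta\quad\forall\,z\in\mc Z,
\end{equation}
where the hidden constant does not depend on $c_2$.

\medskip

\emph{Step 4: Return to the matrix $C$.}
Let $z\in\mc Z$.
Replacing $K(z)^{-1}$ by $\hat K(z)^{-1}$ changes $S(z)$ by a matrix of norm
$\|M_J\|\lesssim B\lambda$.
For large $c_2$, the modified matrix still satisfies \eqref{smin}.
The lower right block of its inverse is the inverse of \eqref{schur}.
Since $\|Y_{OO}^{-1}\|\le2\Lambda$ and the off-diagonal blocks of $Y$ have norm at most
$\Lambda$, block elimination gives $\|Y^{-1}\|\lesssim1/\theta$.

It remains to undo the scaling.
Let $E:=\diag(\max\{1,|z|/w_j\})^{1/2}$ and $\Delta:=(z/|z|)E^2$.
Then $Y=\Delta-\Gamma'$ with $\|\Gamma'\|\le\Lambda+1$, and
\[Y^{-1}=\Delta^{-1}+\Delta^{-1}(\Gamma'+\Gamma'Y^{-1}\Gamma')\Delta^{-1}.\]
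Because of $\|E\Delta^{-1}E\|=1$ and $\|E\Delta^{-1}\|\le1$, we obtain
\[\|z(z-C)^{-1}\|\le\|EY^{-1}E\|\le1+\|\Gamma'\|+\|\Gamma'\|^2\|Y^{-1}\|
\lesssim1/\theta\lesssim L.\qedhere\]
\end{proof}

\section{The rate of the affine search}

Summing over the scales gives our main result.

\begin{theorem}\label{thm:main}
For all $\eta,\beta\in(0,1]$, there exists $c=c(\eta,\beta)$ with the following
property.
Let $m\ge(1+\eta)n$, let $\Sigma\in\R^{n\times n}$ be positive definite, and let the
rows of $A$ be independent with distribution $\mc N(0,\Sigma)$.
Outside an event of probability at most $ce^{-\sqrt m/2}$, condition \eqref{rows}
implies
\begin{equation}\label{ideal}
\min_{p\in\Pi_k}\|p(C)\|\le c\log^2(2\kappa)\exp\Big(-\frac k{c\sqrt\kappa}\Big)
\quad\forall\,k\in\N.
\end{equation}
In this case, for all $x^*,x_0\in\R^n$ and $k\in\N$, Algorithm \ref{alg} with $b=Ax^*$
satisfies
\[\|x_k-x^*\|\le c\log^2(2\kappa)\exp\Big(-\frac k{c\sqrt\kappa}\Big)\|x_0-x^*\|.\]
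\end{theorem}

\begin{proof}
By \eqref{krylov}, it suffices to prove \eqref{ideal}, and we may assume that $A$ is
regular.
If $\kappa>m^2$, we take $p=1$ for $k<n$ and the normalized characteristic polynomial
of $C$ for $k\ge n$.
So let $\kappa\le m^2$, and let $\delta$ be the largest integer power of two with
$\delta\le1/(2\Lambda\kappa)$.

By \eqref{sector}, every point $\zeta$ of the numerical range of $C$ satisfies
\[|\zeta|\le2,\qquad\re\zeta\ge2\delta,\qquad\re\zeta\ge\Lambda^{-2}|\zeta|.\]
The norm of the resolvent is at most the reciprocal distance to the numerical range.
Hence $\|z(z-C)^{-1}\|\le1+\Lambda^2$ whenever $|z|\le\delta$, $|z|\ge4$ or
$\re z\le0$.

We apply Proposition \ref{prop:scale} to the scales
$\lambda=\delta,2\delta,4\delta,\ldots,2$.
Their number is $\lesssim L\lesssim\log m$, so the exceptional events have total
probability $\lesssim e^{-\sqrt m/2}$.
Every index $j$ contributes to at most $1+2\log_2B$ of the numbers $f_\lambda$.
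Thus the relative radii of all discs on all scales satisfy
\begin{equation}\label{budget}
\sum_ir_i^2\lesssim\sum_\lambda(f_\lambda+\lambda+1/L)\lesssim1.
\end{equation}

Consider a disc of radius $r_i\lambda$ on the scale $\lambda$ that contains a point
$z_i\in\mc A_\lambda$ with $\re z_i\ge0$, and put $t_i:=|z_i|$.
Since the disc is real, we have $|z_i-t_i|\le\sqrt2\,|\im z_i|\le\sqrt2\,r_i\lambda$.
All points $z\in\mc A_\lambda$ in this disc therefore satisfy
\[|z-t_i|^2\le(2+\sqrt2)^2r_i^2\lambda^2\le12r_i^2\,t_i|z|.\]
Hence Proposition \ref{prop:poly} applies with $\mu_i=12r_i^2$ and $N\lesssim L$.
By \eqref{budget}, we have $\mu\lesssim1$, so $\gamma\asymp\kappa^{-1/2}$ and
$\log(2/\gamma)\lesssim L$.
\end{proof}

\begin{remark}
The following statements refer to the situation of Theorem \ref{thm:main}.

\medskip

a) At most $n$ directions are stored, so one step of Algorithm \ref{alg} costs $O(mn)$
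flops, like a plain cycle.
By Remark \ref{rem:model}a, a reduction of the error by a factor $\eps$ requires
\[O\big((m+\sqrt m\,\kappa_F)(\log\eps^{-1}+\log\log4\kappa)\big)\]
projections.
Apart from the additive double logarithm, this is the bound for the randomized methods
in \cite{LeeSidford} and \cite{LiuWright}.

\medskip

b) Since \eqref{ideal} is uniform in $x_0$, the method may be restarted after
$\ell\asymp\sqrt\kappa\log\log(4\kappa)$ cycles.
With a suitable constant, every run halves the error and stores only $\ell$ directions.

\medskip

c) The standard bound for Craig's method, the benchmark in \cite{Hegland}, contains
$\cond(A)$ in lieu of $\sqrt\kappa$.
For $\kappa>1$, we have $\cond(A)^2\asymp\kappa\,m\|\Sigma\|/\tr\Sigma$ with high
probability.
The ratio of the two upper bounds thus ranges from the order $\sqrt{m/n}$ to the order
$\sqrt m$ for strongly coherent rows.

\medskip

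d) Estimate \eqref{ideal} also bounds the relative residual of GMRES for the fixed point
equation $x=P(x)$ of the Kaczmarz cycle, even when $Ax=b$ is inconsistent.
\end{remark}

\section{Limits of the acceleration}

The exponent in Theorem \ref{thm:main} cannot be improved.
To see this, we consider strongly overdetermined systems, for which the cycle has a
symmetric limit, and use the classical argument for the sharpness of the Chebyshev
bound, see \cite{Greenbaum}.

\begin{theorem}\label{thm:sharp}
Let $\kappa\ge8$ and $k\ge1$.
For all large $m$, there are $n\le m/2$, a covariance matrix with this value of $\kappa$
and a unit vector $e\in\R^n$ such that with probability tending to one as $m\to\infty$,
condition \eqref{rows} holds with $\beta=\frac12$, and Algorithm \ref{alg} started at
$x_0=x^*+e$ satisfies
\[\|x_k-x^*\|\ge\tfrac12\exp(-4k/\sqrt\kappa).\]
\end{theorem}

\begin{proof}
Let $u_0,\ldots,u_k$ be the extremal points of the Chebyshev polynomial of degree $k$
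on $[\alpha,\frac12]$, where $\alpha:=1-e^{-1/\kappa}$.
We choose $n:=k+1+\lceil m^{1/3}\rceil$.
The first $k+1$ diagonal entries of $H$ are $-\log(1-u_j)$, and the others are equal
and such that $\tr H=m$.
The smallest entry is $1/\kappa$, and Remark \ref{rem:model}b applies with
$\beta=\frac12$.

Let $\hat a_i:=a_i/\|a_i\|$.
By symmetry, the matrix $\Theta:=\E\hat a_i\hat a_i^T$ is diagonal.
The last $n-k-1$ coordinates contribute to $\|a_i\|^2$ a scaled chi-squared variable
that is independent of the first $k+1$ coordinates and whose reciprocal tends to one in
mean.
Hence the first $k+1$ entries of $m\Theta$ converge to those of $H$, and the other
entries of $\Theta$ are at least $1/(2n)$ for large $m$.
It follows that $\E T=(I-\Theta)^m$ satisfies $\|\E T-T_\infty\|\to0$, where
$T_\infty:=\diag(1-u_0,\ldots,1-u_k,0,\ldots,0)$.

The terms of the sum
\[T-\E T=\sum_{i=1}^m(I-\Theta)^{m-i}(\Theta-\hat a_i\hat a_i^T)T_{i-1}\]
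are martingale differences, so
\[\E\|T-\E T\|_F^2\le\sum_{i=1}^m
\E\big[\|(I-\Theta)^{m-i}\hat a_i\|^2\|T_{i-1}^T\hat a_i\|^2\big].\]
Both factors are at most one.
Except with probability $o(1/m)$, the first one is at most $m^{-1/2}+e^{-(m-i)/n}$, as
we see by treating the two groups of coordinates separately.
The mean of the second is $d_i:=\E\|T_{i-1}\|_F^2-\E\|T_i\|_F^2$, and $\sum_id_i\le n$.
The map $\mc Q(Z):=\E Q_1ZQ_1$ is an average of orthogonal projections for the Frobenius
inner product, and $\E\|T_i\|_F^2=\langle I,\mc Q^i(I)\rangle$.
Thus the $d_i$ are nonincreasing, and $d_i\le n/i$.
We conclude that
\[\E\|T-\E T\|_F^2\le o(1)+nm^{-1/2}+\sum_{i=1}^me^{-(m-i)/n}\frac ni\to0.\]

Let $\ell_0,\ldots,\ell_k$ be the weights with $p(0)=\sum_j\ell_jp(u_j)$ for all
polynomials of degree at most $k$.
Their signs alternate, so inserting the Chebyshev polynomial and using
$\alpha\le1/\kappa\le\frac18$ gives
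\[\tau:=\sum_j|\ell_j|\le\Big(\frac{1+\sqrt{2\alpha}}{1-\sqrt{2\alpha}}\Big)^k
\le e^{4k/\sqrt\kappa}.\]
Let $e$ have the entries $\sqrt{|\ell_j|/\tau}$, followed by zeros, and let
$C_\infty:=I-T_\infty$.
For $p\in\Pi_k$, the Cauchy-Schwarz inequality yields
$1\le\sum_j|\ell_j||p(u_j)|\le\tau\|p(C_\infty)e\|$.
The Gram matrix of $e,Ce,\ldots,C^ke$ converges in probability to that of the linearly
independent vectors $e,C_\infty e,\ldots,C_\infty^ke$.
By \eqref{krylov}, the error $\|x_k-x^*\|$ converges in probability to a number that is
at least $1/\tau$.
\end{proof}

For general matrices, the singular values do not control the method in this way.
The next example uses the well-known device of rotating a vector by many small
projections, see e.g.\ \cite{Kopecka}.

\begin{example}
Let $n\ge2$ and $N:=3n$.
For $j=n-1,n-2,\ldots,1$ in this order, append to $A$ the unit rows
\[\cos\Big(\frac{i\pi}{2N}\Big)e_{j+1}-\sin\Big(\frac{i\pi}{2N}\Big)e_j,\quad
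i=0,\ldots,N.\]
On its coordinate plane, each group contributes to $A^TA$ a matrix with the eigenvalues
$\frac12(N+1\pm\cot\frac\pi{2N})\in[N/6,N+1]$.
Hence $\cond(A)<5$ and $\kappa_F^2/m\le1$.

The group with index $j$ erases coordinate $j+1$ and moves coordinate $j$ into its
place, multiplied by $\rho:=\cos^N(\frac\pi{2N})\ge1-\frac1{2n}$.
Thus $Te_j=\rho e_{j+1}$ for $j<n$.
For $x_0-x^*=e_1$ and $k<n$, statement \eqref{krylov} gives
\[\|x_k-x^*\|^2=\min_{c_0+\ldots+c_k=1}\ \sum_{j=0}^kc_j^2\rho^{2j}
\ge\frac{\rho^{2k}}{k+1}\ge\frac1{4(k+1)}.\]
Although the system is well-conditioned, overdetermined and has rows of equal length,
there is no linear rate of convergence that is independent of the dimension.
\end{example}

\end{document}
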